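\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Kinf}{\mathcal{K}_\infty}

\title{Exact Dissipativity Conditions for Discounted Economic MPC\\ with Compact Constraints and a Continuous Value Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zanon and Gros proved that strong discounted strict dissipativity (SDSD) implies asymptotic stability of infinite-horizon discounted economic MPC with compact constraints, and left its necessity open. We prove that, for any discount factor, SDSD is equivalent to all optimal policies being stabilizing, provided that the dynamics, the stage cost and the value function are continuous. The equivalence can fail if the value function has a single discontinuity, even for polynomial data. We also give a dissipativity condition in which a terminal cost replaces the unknown value function. Under the same assumptions it is necessary and sufficient as well, and MPC with this terminal cost is stabilizing for every horizon. If the steady state is in addition interior and regular, and the data are twice continuously differentiable near it, then both the storage function and the terminal cost can be chosen polynomial. Two examples are solved analytically.
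\end{abstract}

\section{Introduction}

Economic Model Predictive Control (MPC) optimizes a stage cost which need not be minimal at the desired steady state, so that optimality does not by itself yield stability. Without discounting, the link between the two is strict dissipativity. Together with a suitable terminal cost it gives asymptotic stability for every horizon~\cite{Amrit}, and several converse results are available~\cite{Faulwasser,GrueneMueller,Mueller,ZanonTwo}.

With a discount factor the picture is less complete. Discounted strict dissipativity~\cite{GrueneDisc} does not imply stability and has to be supplemented by bounds on the value function~\cite{Gaitsgory}. The results of~\cite{Granzotto,Moldenhauer,Postoyan} concern nonnegative costs and discount factors close enough to one. For the discounted linear quadratic regulator, a necessary and sufficient condition is given in~\cite{deBrusse}.

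The work closest to ours is that of Zanon and Gros~\cite{ZanonGros}. They introduced \emph{Strong Discounted Strict Dissipativity} (SDSD), a pair of dissipation inequalities, and their main result~\cite[Theorem~2]{ZanonGros} states that it implies asymptotic stability of the infinite-horizon closed loop. They left open both the necessity of SDSD and the finite-horizon case. Moreover, SDSD contains the optimal value function, which is rarely known.

In this paper we address these three points, working with compact constraints and an arbitrary discount factor. We first introduce a condition which contains a terminal cost instead of the value function, and prove that it gives asymptotic stability for all finite and infinite horizons (Theorem~\ref{thm:suff}). We then prove that this condition and SDSD are both equivalent to all optimal policies being stabilizing, if the dynamics, the stage cost and the value function are continuous. If the value function is only assumed continuous at the steady state, as in~\cite{ZanonGros}, both are equivalent to a robust form of stability, and one of the two SDSD inequalities is redundant (Theorem~\ref{thm:nec}). Finally, in the continuous case with an interior steady state and locally $C^2$ data, we determine exactly when our condition can be met by polynomials with a quadratic margin (Theorem~\ref{thm:poly}).

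Section~\ref{sec:prelim} fixes the setting and recalls SDSD. Section~\ref{sec:main} contains the new condition, the three theorems and a comparison with the literature. Examples follow in Section~\ref{sec:ex} and conclusions in Section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

Consider a system $x_+=f(x,u)$ with stage cost $L(x,u)$, constraint $z=(x,u)\in\Z\subset\R^n\times\R^m$ and discount factor $\gamma\in(0,1)$. Throughout, $x_+$ abbreviates $f(x,u)$, $|\cdot|$ is the Euclidean norm, $[s]^+:=\max\{s,0\}$, and $\Kinf$, $\mathcal{KL}$ are the usual classes of comparison functions.

Let $\X_0$ be the set of states from which the constraint can be met forever, and let
\[
\Z_0:=\{(x,u)\in\Z \mid x_+\in\X_0\}.
\]
The projection of $\Z_0$ onto the state space is $\X_0$. A \emph{trajectory} is a solution $(x_k,u_k)$ of the system which lies in $\Z_0$, and a \emph{policy} is any map $\pi$ on $\X_0$ whose graph lies in $\Z_0$. The value function $V(x_0)$ is the infimum of $\sum_{k\ge0}\gamma^kL(x_k,u_k)$ over all trajectories from $x_0$. For bounded $L$ it is the unique bounded fixed point of the monotone contraction
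\begin{equation}\label{eq:bellman}
(\mathcal T\Phi)(x):=\inf_{u:\,(x,u)\in\Z_0}\ L(x,u)+\gamma\Phi(x_+).
\end{equation}
We place the candidate steady state at the origin and subtract its cost from $L$, so that $(0,0)\in\Z$, $f(0,0)=0$ and $L(0,0)=0$.

\begin{assumption}\label{as:basic}
The sets $\Z$ and $\X_0$ are compact, $L$ is bounded on $\Z$, and the infimum in~\eqref{eq:bellman} is attained for $\Phi=V$. Moreover, $L(0,u)\ge0$ whenever $(0,u)\in\Z$ and $f(0,u)=0$.
\end{assumption}

This is the setting of~\cite{ZanonGros}. The last requirement says that the steady-state input is a cheapest one, and it is implied by SDSD. We fix $D\ge1$ such that $|x|\le D$ on $\X_0$.

The suboptimality of an input is measured by
\[
\Delta(x,u):=L(x,u)+\gamma V(x_+)-V(x)\ge0,\qquad (x,u)\in\Z_0 .
\]
Along any trajectory,
\begin{equation}\label{eq:telescope}
\sum_{k=0}^{N-1}\gamma^kL(x_k,u_k)=V(x_0)-\gamma^NV(x_N)+\sum_{k=0}^{N-1}\gamma^k\Delta(x_k,u_k).
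\end{equation}
Hence a policy $\pi$ is optimal if and only if $\Delta(x,\pi(x))=0$ for all $x\in\X_0$.

MPC with horizon $N\ge1$ and bounded terminal cost $\Phi$ applies, at each state, the first input of any minimizer of
\begin{equation}\label{eq:mpc}
\sum_{k=0}^{N-1}\gamma^kL(x_k,u_k)+\gamma^N\Phi(x_N)
\end{equation}
over the trajectories from that state. In particular, $x_N\in\X_0$ is imposed. The optimal value is $\mathcal T^N\Phi$. Statements on MPC refer to every closed loop generated in this way; minimizers exist, e.g., if $f$, $L$ and $\Phi$ are continuous.

\begin{definition}\label{def:stab}
A policy is \emph{stabilizing} if there is $\beta\in\mathcal{KL}$ such that its closed-loop trajectories satisfy $|x_k|\le\beta(|x_0|,k)$ for all $x_0\in\X_0$ and $k\ge0$. The problem is \emph{stable} if every optimal policy is stabilizing, where $\beta$ may depend on the policy.

The problem is \emph{robustly stable} if for every $\varepsilon>0$ there are $\delta>0$ and $T\in\mathbb N$ with the following property: if a trajectory satisfies $\Delta(x_j,u_j)\le\delta$ for all $j<k$, and if $k\ge T$ or $|x_0|\le\delta$, then $|x_k|\le\varepsilon$.
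\end{definition}

\subsection{Existing Dissipativity Conditions}

SDSD~\cite{ZanonGros} requires $\rho\in\Kinf$ and a bounded function $\lambda$, continuous and zero at the origin, such that
\begin{subequations}\label{eq:sdsd}
\begin{align}
L(x,u)+\lambda(x)-\gamma\lambda(x_+)&\ge\rho(|x|),\label{eq:sdsd1}\\
L(x,u)+\lambda(x)-\lambda(x_+)-(1-\gamma)V(x_+)&\ge\rho(|x|).\label{eq:sdsd2}
\end{align}
\end{subequations}
We read~\eqref{eq:sdsd} on $\Z_0$, which is the part of $\Z$ where $V(x_+)$ is finite. Since $\X_0$ is bounded, it makes no difference whether $\rho$ is of class $\mathcal K$ or $\Kinf$. Inequality~\eqref{eq:sdsd1} is discounted strict dissipativity~\cite{GrueneDisc}. In our terminology, \cite[Theorem~2]{ZanonGros} states that the problem is stable if SDSD holds and $V$ is continuous at the origin.

\section{Discounted Strict Dissipativity with a Terminal Cost}\label{sec:main}

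We first define the new condition and prove that it is sufficient for stability. We then prove its necessity, together with that of SDSD, and show when polynomials suffice. A comparison with earlier conditions closes the section.

\begin{definition}[Certificate]\label{def:cert}
Let $\lambda,F:\X_0\to\R$ be bounded, with $F+\lambda$ continuous and zero at the origin. The pair $(\lambda,F)$ is a \emph{certificate} if every $x\in\X_0$ has an input $u$ with $(x,u)\in\Z_0$ and
\begin{equation}\label{eq:c1}
L(x,u)+\gamma F(x_+)\le F(x),
\end{equation}
and if there is $\rho\in\Kinf$ such that, for all $(x,u)\in\Z_0$,
\begin{equation}\label{eq:c2}
R(x,u):=L(x,u)+\lambda(x)-\lambda(x_+)-(1-\gamma)F(x_+)\ge\rho(|x|).
\end{equation}
\end{definition}

The value function does not appear in this definition. The cost of any policy satisfies~\eqref{eq:c1}, and the particular choice $F=V$ turns~\eqref{eq:c2} into~\eqref{eq:sdsd2}. For every certificate there is $\alpha\in\Kinf$ with $(F+\lambda)(x)\le\alpha(|x|)$, because $F+\lambda$ is bounded, and continuous and zero at the origin. We will also use the identity
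\begin{equation}\label{eq:identity}
R(x,u)=\Delta(x,u)+w(x)-w(x_+)-(1-\gamma)e(x_+),\qquad w:=V+\lambda,\quad e:=F-V .
\end{equation}

\subsection{Asymptotic Stability for All Horizons}

A certificate guarantees stability of every controller which performs at least as well as $F$.

\begin{theorem}[Sufficiency]\label{thm:suff}
Let Assumption~\ref{as:basic} hold and let $(\lambda,F)$ be a certificate. Every trajectory with
\begin{equation}\label{eq:tails}
J_k:=\sum_{j\ge k}\gamma^{j-k}L(x_j,u_j)\le F(x_k)\qquad\text{for all }k\ge0
\end{equation}
satisfies the $\mathcal{KL}$ estimate
\begin{equation}\label{eq:KL}
|x_k|\le\rho^{-1}\circ\alpha\circ\rho^{-1}\!\left(\frac{\alpha(|x_0|)}{k+1}\right).
\end{equation}
If $\rho(s)=cs^2$ and $\alpha(s)=Cs^2$ with $0<c\le C$, it also satisfies
\begin{equation}\label{eq:exp}
|x_k|^2\le\frac Cc\Big(1-\frac cC\Big)^k|x_0|^2 .
\end{equation}
Condition~\eqref{eq:tails} holds for every optimal policy, and for MPC with terminal cost $F$ and any horizon $N\ge1$. Moreover,
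\begin{equation}\label{eq:sandwich}
\rho(|x|)\le V(x)+\lambda(x)\le F(x)+\lambda(x),\qquad x\in\X_0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $w_k:=J_k+\lambda(x_k)$. From $J_k=L(x_k,u_k)+\gamma J_{k+1}$ and~\eqref{eq:c2} we obtain
\begin{equation}\label{eq:decrease}
w_k-w_{k+1}\ge\rho(|x_k|)+(1-\gamma)\big(F(x_{k+1})-J_{k+1}\big).
\end{equation}
Both terms on the right are nonnegative and $w_k$ is bounded, so both are summable. Hence $x_k\to0$ and $F(x_k)-J_k\to0$, and therefore
\[
w_k=(F+\lambda)(x_k)-\big(F(x_k)-J_k\big)\to0 .
\]
Summing~\eqref{eq:decrease} and using~\eqref{eq:tails} gives
\begin{equation}\label{eq:wk}
\sum_{j\ge k}\rho(|x_j|)\le w_k\le\alpha(|x_k|).
\end{equation}
Since $w_k$ is nonincreasing, $|x_j|\ge\alpha^{-1}(w_k)$ for $j\le k$. Thus $(k+1)\rho(\alpha^{-1}(w_k))\le\alpha(|x_0|)$, and $\rho(|x_k|)\le w_k$ yields~\eqref{eq:KL}. In the quadratic case, \eqref{eq:decrease} and~\eqref{eq:wk} give $w_{k+1}\le(1-c/C)w_k$, which yields~\eqref{eq:exp}.

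By~\eqref{eq:c1} we have $\mathcal TF\le F$, so the functions $V_N:=\mathcal T^NF$ decrease from $V_0=F$ to $V$. For an optimal policy, $J_k=V(x_k)\le F(x_k)$, and~\eqref{eq:wk} gives~\eqref{eq:sandwich}. Along an MPC closed loop,
\[
V_N(x_k)=L(x_k,u_k)+\gamma V_{N-1}(x_{k+1})\ge L(x_k,u_k)+\gamma V_N(x_{k+1}).
\]
Iterating this inequality gives $J_k\le V_N(x_k)\le F(x_k)$.
\end{proof}

For $F=V$ we recover~\cite[Theorem~2]{ZanonGros} without using~\eqref{eq:sdsd1}.

\subsection{Necessity}

A Lyapunov function for the optimal closed loop only constrains the optimal inputs, whereas a dissipation inequality must hold for all inputs. We therefore need a Lyapunov function whose increase under an arbitrary input is bounded by $\Delta$.

Call $W:\X_0\to\R$ \emph{proper} if it is bounded, continuous and zero at the origin, and $W(x)\ge\sigma(|x|)$ for some $\sigma\in\Kinf$. We look for a proper $W$ and $\theta\in(0,1)$ with
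\begin{equation}\label{eq:W}
W(x_+)\le\theta W(x)+\Delta(x,u)\qquad\text{on }\Z_0 .
\end{equation}
The first lemma constructs such functions. Given $d:\X_0\times\X_0\to[0,\infty]$, a \emph{$\delta$-chain} is a sequence in $\X_0$ with $d(y_j,y_{j+1})\le\delta$ for all $j$.

\begin{lemma}\label{lem:construct}
Suppose that for every $\varepsilon>0$ there are $\delta>0$ and $T\in\mathbb N$ such that each $\delta$-chain $y_0,\dots,y_k$ with $k\ge T$ or $|y_0|\le\delta$ satisfies $|y_k|\le\varepsilon$. Then for every $\theta\in(0,1)$ there is a proper $W$ with
\begin{equation}\label{eq:Wd}
W(y)\le\theta W(x)+d(x,y),\qquad x,y\in\X_0 .
\end{equation}
If $d$ is finite and $1$-Lipschitz in its first argument, then $W$ can be chosen Lipschitz.
\end{lemma}

\begin{proof}
Fix $\varepsilon$, take corresponding $\delta\le1$ and $T$, and set $c_\varepsilon:=\theta^T\delta/D\le1$. Define
\begin{equation}\label{eq:Weps}
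W_\varepsilon(x):=\sup\Big\{c_\varepsilon\theta^{-k}\big[|y_k|-\varepsilon\big]^+-\sum_{j=0}^{k-1}\theta^{-j-1}d(y_j,y_{j+1})\Big\},
\end{equation}
where the supremum is over all $k\ge0$ and all $y_0=x,y_1,\dots,y_k\in\X_0$. The choice $k=0$ gives $W_\varepsilon(x)\ge c_\varepsilon[|x|-\varepsilon]^+$.

The expression in braces is nonpositive whenever $k\ge T$ or $|y_0|\le\delta$. This is clear if $|y_k|\le\varepsilon$. Otherwise the hypothesis, applied to the last $\min\{k,T\}$ steps, gives an index $j\ge k-T$ with $d(y_j,y_{j+1})>\delta$. The expression is then at most $c_\varepsilon\theta^{-k}D-\theta^{T-k}\delta=0$. Consequently $W_\varepsilon(x)=0$ for $|x|\le\delta$, and $W_\varepsilon\le c_\varepsilon\theta^{-T}D\le1$ everywhere.

Placing $x$ in front of a sequence which starts at $y$ shows that $W_\varepsilon(x)\ge\theta^{-1}(W_\varepsilon(y)-d(x,y))$. Thus $W_\varepsilon$ satisfies~\eqref{eq:Wd}, and so does
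\[
W:=\sum_{i\ge1}2^{-i}W_{1/i}.
\]
The series converges uniformly and each term vanishes near the origin, so $W$ is bounded, and continuous and zero at the origin. It is bounded below by $\sigma(|x|)$, where $\sigma(s):=\sum_i2^{-i}c_{1/i}[s-1/i]^+$ is of class $\Kinf$. Under the additional hypothesis on $d$, each expression in~\eqref{eq:Weps} is $\theta^{-1}$-Lipschitz in $x$, and hence so is $W$.
\end{proof}

The second lemma shows that~\eqref{eq:W} leaves room to replace $V$ by an approximation.

\begin{lemma}\label{lem:band}
Let Assumption~\ref{as:basic} hold, let $W$ be proper and satisfy~\eqref{eq:W}, and choose $\eta\in(0,1)$ with $(1+\eta)^2\theta<1-\eta$. Set $\lambda_0:=W/4-V$ and $F_0:=V+\eta W/4$. Then every pair $(\lambda,F)$ with
\begin{equation}\label{eq:band}
|\lambda-\lambda_0|\le\eta^2W/4,\qquad |F-F_0|\le\eta^2W/4
\end{equation}
is a certificate. It satisfies $R(x,u)\ge\kappa(\Delta(x,u)+W(x))$ and $F-V\ge\kappa W$ for some $\kappa>0$.
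\end{lemma}

\begin{proof}
In the notation of~\eqref{eq:identity}, both $w$ and $e/\eta$ lie between $(1-\eta)W/4$ and $(1+\eta)W/4$. This gives the bound on $F-V$. It also gives $0\le F+\lambda=w+e\le(1+\eta)^2W/4$, so $F+\lambda$ is continuous and zero at the origin. By~\eqref{eq:identity} and~\eqref{eq:W},
\[
R(x,u)\ge\Big(1-\frac{(1+\eta)^2}{4}\Big)\Delta(x,u)+\frac{1-\eta-(1+\eta)^2\theta}{4}\,W(x),
\]
and both coefficients are positive. This proves~\eqref{eq:c2}. For an input with $\Delta(x,u)=0$,
\[
L(x,u)+\gamma F(x_+)-F(x)=\gamma e(x_+)-e(x)\le\frac\eta4\big((1+\eta)\theta-(1-\eta)\big)W(x)\le0,
\]
which proves~\eqref{eq:c1}.
\end{proof}

To pass from stability to robust stability we use continuity.

\begin{assumption}\label{as:cont}
The functions $f$ and $L$ are continuous on $\Z$, and $V$ is continuous on $\X_0$.
\end{assumption}

For continuous $f$ and $L$, continuity of $V$ is automatic if $x\mapsto\{u\mid(x,u)\in\Z_0\}$ is lower semicontinuous on $\X_0$, since $\mathcal T$ then preserves continuity by Berge's maximum theorem. This covers $\Z=\X\times\mathbb U$ with $f(\Z)\subset\X$.

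\begin{theorem}[Necessity]\label{thm:nec}
Let Assumption~\ref{as:basic} hold and consider the following statements.
\begin{enumerate}
\item[(a)] A certificate exists.
\item[(b)] The problem is robustly stable.
\item[(c)] For every $\theta\in(0,1)$ there is a proper $W$ satisfying~\eqref{eq:W}.
\item[(d)] SDSD holds.
\item[(e)] Inequality~\eqref{eq:sdsd2} holds for some $\rho\in\Kinf$ and some bounded $\lambda$ continuous at the origin.
\item[(f)] The problem is stable.
\end{enumerate}
Statements (a)--(c) are equivalent and imply (f). If $V$ is continuous at the origin, then (a)--(e) are equivalent.

Under Assumption~\ref{as:cont}, all six statements are equivalent. If they hold, one can then choose $W$ Lipschitz, the SDSD storage function continuous, and the certificate continuous on $\X_0$ and $C^\infty$ away from the origin.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} gives (a)$\Rightarrow$(f), and Lemma~\ref{lem:band} gives (c)$\Rightarrow$(a).

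\emph{(a)$\Rightarrow$(b).} By~\eqref{eq:identity} and~\eqref{eq:sandwich}, the function $w=V+\lambda$ satisfies
\[
\rho(|x|)\le w(x)\le\alpha(|x|),\qquad w(x_+)\le w(x)-\rho(|x|)+\Delta(x,u).
\]
Given $\varepsilon$, let $r:=\rho(\varepsilon)$ and choose $\delta>0$ with $2\delta\le\min\{r,\rho(\alpha^{-1}(r/2))\}$ and $\alpha(\delta)\le r$. Consider a step with $\Delta\le\delta$. If $w(x)\le r/2$, then $w(x_+)\le r$. Otherwise $w(x_+)\le w(x)-\delta$. Under such steps the set $\{w\le r\}$ is therefore invariant, and it is reached within $T:=\lceil\alpha(D)/\delta\rceil$ steps. It contains all states with $|x|\le\delta$, and all its states satisfy $|x|\le\varepsilon$.

\emph{(b)$\Rightarrow$(c).} Let $d(x,y):=\inf\{\Delta(x,u)\mid(x,u)\in\Z_0,\ x_+=y\}$, with $\inf\emptyset=\infty$. Every $\delta/2$-chain is the state sequence of a trajectory with $\Delta\le\delta$. Hence Lemma~\ref{lem:construct} applies, and~\eqref{eq:Wd} gives~\eqref{eq:W}.

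Next, let $V$ be continuous at the origin.

\emph{(c)$\Rightarrow$(d).} If $\Delta(0,u)=0$, then~\eqref{eq:W} forces $f(0,u)=0$, so that $(1-\gamma)V(0)=L(0,u)\ge0$. Resting at the steady state costs zero, so $V(0)=0$. Thus $\lambda:=W-V$ is bounded, and continuous and zero at the origin. The left-hand sides of~\eqref{eq:sdsd1} and~\eqref{eq:sdsd2} equal $\Delta+W(x)-\gamma W(x_+)$ and $\Delta+W(x)-W(x_+)$, respectively. Both are at least $(1-\theta)\sigma(|x|)$.

\emph{(d)$\Rightarrow$(e)$\Rightarrow$(a).} The first implication is immediate. For the second, adding a constant to $\lambda$ does not affect~\eqref{eq:sdsd2}, so $(\lambda-\lambda(0)-V(0),V)$ is a certificate.

Finally, let Assumption~\ref{as:cont} hold. Then $\Z_0$ is compact and $\Delta$ is continuous.

\emph{(f)$\Rightarrow$(c).} Define
\[
d(x,y):=\min_{(x',u)\in\Z_0}\ \Delta(x',u)+|x-x'|+|y-f(x',u)| .
\]
This function is $1$-Lipschitz in each argument, and $d(x,x_+)\le\Delta(x,u)$. Moreover, $d(x,y)=0$ if and only if an optimal input leads from $x$ to $y$. Since optimal inputs can be selected independently at distinct states, (f) has two consequences. First, a $0$-chain cannot leave the origin. Second, a $0$-chain which avoids the origin has pairwise distinct states, because a shortest repetition would be a periodic orbit of an optimal policy.

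Suppose that the hypothesis of Lemma~\ref{lem:construct} fails for some $\varepsilon$. Then for each $i\ge1$ there is a $1/i$-chain $y^i_{-k_i},\dots,y^i_0$ with $|y_0^i|>\varepsilon$, for which $k_i\ge i$ or $|y^i_{-k_i}|\le1/i$. Pass to a subsequence along which $k_i$ is constant or tends to infinity. By compactness and a diagonal argument we obtain a limiting $0$-chain with $|y_0|\ge\varepsilon$, which either starts at the origin or is infinite to the left.

By the first consequence this chain avoids the origin, so it is infinite. By the second its states are distinct, so a single optimal policy generates all its transitions. With the $\mathcal{KL}$ function of that policy, $\varepsilon\le|y_0|\le\beta(|y_{-k}|,k)\le\beta(D,k)$ for all $k$, a contradiction. Lemma~\ref{lem:construct} now gives (c) with a Lipschitz $W$.

The functions $W-V$, $\lambda_0$ and $F_0$ are then continuous. Extend $\lambda_0$ and $F_0$ continuously to $\R^n$. Using a partition of unity, approximate them on $\R^n\setminus\{0\}$ by $C^\infty$ functions with error at most $\eta^2\sigma(|x|)/4$, and keep their values at the origin. By Lemma~\ref{lem:band} the result is a certificate with the stated regularity.
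\end{proof}

Theorem~\ref{thm:nec} requires neither local controllability nor an interior steady state. Statement (c) also yields practical stability of MPC with an arbitrary bounded terminal cost, including $\Phi=0$.

\begin{corollary}\label{cor:practical}
Let Assumptions~\ref{as:basic} and~\ref{as:cont} hold, let the problem be stable, and take $\theta$, $W$, $\sigma$ from Theorem~\ref{thm:nec}(c). Then MPC with any horizon $N\ge1$ and any bounded terminal cost $\Phi$ satisfies
\[
\sigma(|x_k|)\le\theta^kW(x_0)+\frac{\gamma^NM}{1-\theta},\qquad M:=\sup(\Phi-V)-\inf(\Phi-V).
\]
\end{corollary}

\begin{proof}
Rewrite~\eqref{eq:mpc} by means of~\eqref{eq:telescope} and compare a minimizer with an infinite-horizon optimal trajectory. This shows that the applied input has $\Delta\le\gamma^NM$. Now iterate~\eqref{eq:W}.
\end{proof}

\subsection{Polynomial Certificates}

The value function is in general not differentiable on $\X_0$. We show that a certificate can nevertheless be found among polynomials when the steady state is nondegenerate.

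\begin{assumption}\label{as:smooth}
The origin is an interior point of $\Z_0$, and $f$ and $L$ are $C^2$ near it.
\end{assumption}

Let $A$ and $B$ be the Jacobians of $f$ at the origin with respect to $x$ and $u$.

\begin{definition}\label{def:regular}
The steady state is \emph{regular} if the following two conditions hold.
\begin{enumerate}
\item[(i)] $L(0,u)>0$ for all $u\ne0$ with $(0,u)\in\Z$ and $f(0,u)=0$.
\item[(ii)] There are a polynomial $q(x)=p^\top x+x^\top Px$ and matrices $S\succ0$ and $K$ such that $A+BK$ is Schur stable and, as $z\to0$,
\begin{equation}\label{eq:regular}
\Delta_q(x,u):=L(x,u)+\gamma q(x_+)-q(x)=(u-Kx)^\top S(u-Kx)+o(|z|^2).
\end{equation}
\end{enumerate}
\end{definition}

Condition (ii) involves only derivatives of $f$ and $L$ at the steady state. The first-order part of~\eqref{eq:regular} is the stationarity condition with multiplier $p$. The second-order part is the Riccati equation of the linear quadratic approximation.

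\begin{theorem}[Polynomial Certificates]\label{thm:poly}
Under Assumptions~\ref{as:basic}--\ref{as:smooth}, the following statements are equivalent.
\begin{enumerate}
\item[(a)] The problem is stable and the steady state is regular.
\item[(b)] There is a certificate consisting of polynomials $\lambda$ and $F$, with $\lambda(0)=F(0)=0$ and $R(z)\ge c|z|^2$ on $\Z_0$ for some $c>0$.
\end{enumerate}
If they hold, the exponential estimate~\eqref{eq:exp} is valid, with common constants, for all optimal policies and for MPC with terminal cost $F$ and any horizon $N\ge1$.
\end{theorem}

\begin{proof}
We prove (a)$\Rightarrow$(b) in four steps. Write $v:=u-Kx$.

\emph{Step 1: a local inequality.} Choose a positive definite quadratic form $\omega$ and $0<\theta_0<\theta<1$ with $\omega((A+BK)x)\le\theta_0\omega(x)$. By Young's inequality, after scaling $\omega$ down,
\[
\omega(Ax+Bu)\le\tfrac12(\theta_0+\theta)\,\omega(x)+\tfrac12v^\top Sv .
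\]
For each $t\in(0,1]$ the form $v^\top Sv+t(\theta\omega(x)-\omega(Ax+Bu))$ is therefore positive definite in $z$. Hence, for any function $\Gamma(z)=v^\top Sv+o(|z|^2)$,
\begin{equation}\label{eq:local}
\Gamma(x,u)\ge t\big(\omega(x_+)-\theta\omega(x)\big)
\end{equation}
holds on an open neighborhood of the origin which depends on $t$ and $\Gamma$.

\emph{Step 2: expansion of $V$.} We claim that
\begin{equation}\label{eq:expansion}
V(x)=q(x)+o(|x|^2).
\end{equation}
The cost of any trajectory equals $q(x_0)+\sum_k\gamma^k\Delta_q(x_k,u_k)$. For small $x_0$, the feedback $u=Kx$ generates a trajectory with $\sup_k|x_k|=O(|x_0|)$. By~\eqref{eq:regular}, $V(x_0)\le q(x_0)+o(|x_0|^2)$.

For the lower bound, recall from the proof of Theorem~\ref{thm:nec} that $\Delta(0,u)=0$ implies $f(0,u)=0$ and $L(0,u)=(1-\gamma)V(0)=0$. By regularity, $u=0$. Since $\Delta$ is continuous and $\Z_0$ is compact, the optimal inputs at $x$ tend to zero as $x\to0$. By Theorems~\ref{thm:suff} and~\ref{thm:nec}, all optimal trajectories obey a common estimate~\eqref{eq:KL}. Given $t\in(0,1]$, those starting close enough to the origin thus remain in the neighborhood where~\eqref{eq:local} holds for $\Gamma=\Delta_q$. There $\Delta_q\ge t(\gamma\omega(x_+)-\omega(x))$, and summation gives $V(x_0)\ge q(x_0)-t\omega(x_0)$. As $t$ is arbitrary, \eqref{eq:expansion} follows.

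In particular, $\Delta=v^\top Sv+o(|z|^2)$. The continuous function $\Delta+|x|^2$ thus has a positive definite quadratic expansion, and it is positive on $\Z_0\setminus\{0\}$. Hence, for some $c_1>0$,
\begin{equation}\label{eq:growth}
\Delta(x,u)+|x|^2\ge c_1|z|^2\qquad\text{on }\Z_0 .
\end{equation}

\emph{Step 3: a locally quadratic solution of~\eqref{eq:W}.} Let $\mathcal N$ be the neighborhood on which~\eqref{eq:local} holds for $\Gamma=\Delta$ and $t=1$. Theorem~\ref{thm:nec} gives a continuous proper $W_0$ satisfying~\eqref{eq:W} with rate $\theta/2$. On the compact set $\Z_0\setminus\mathcal N$ we have $\Delta+W_0(x)\ge2r$ for some $r>0$.

The function $W_1:=[W_0-r]^+$ vanishes near the origin and satisfies $\Delta+W_1(x)\ge r$ on $\Z_0\setminus\mathcal N$. On all of $\Z_0$,
\[
W_1(x_+)\le\big[\tfrac\theta2W_0(x)-r+\Delta\big]^+\le\tfrac\theta2W_1(x)+\Delta .
\]
For $W:=W_1/2+t\omega$ with $0<t\le1/2$ we obtain
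\[
\Delta+\theta W(x)-W(x_+)\ge\tfrac12\Delta+\tfrac\theta4W_1(x)+t\big(\theta\omega(x)-\omega(x_+)\big).
\]
On $\mathcal N$ the right-hand side is at least $(1/2-t)\Delta\ge0$. Elsewhere it is at least $\theta r/4-t\max_{\X_0}\omega$. For small $t$, therefore, $W$ is proper and satisfies~\eqref{eq:W}.

\emph{Step 4: approximation.} Form $\lambda_0$ and $F_0$ from this $W$ as in Lemma~\ref{lem:band}. By~\eqref{eq:expansion}, and since $W=t\omega$ near the origin, each of them equals a polynomial vanishing at the origin plus $|x|^2g(x)$, with $g$ continuous on $\X_0$. Approximate each $g$ uniformly on $\X_0$ by a polynomial. Since $W\ge t\omega$, a sufficiently accurate approximation gives polynomials $\lambda$ and $F$ which satisfy~\eqref{eq:band}. Lemma~\ref{lem:band} and~\eqref{eq:growth} yield (b), and also
\begin{equation}\label{eq:slack}
F(x)\ge V(x)+c_2|x|^2\qquad\text{on }\X_0,\text{ for some }c_2>0 .
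\end{equation}

We turn to (b)$\Rightarrow$(a). Stability follows from Theorem~\ref{thm:suff} with $\rho(s)=cs^2$. By~\eqref{eq:sandwich}, the polynomial $G:=F+\lambda$ satisfies $G(x)\ge c|x|^2$ on $\X_0$. As $G(0)=0$, we have $G=G_2+o(|x|^2)$ with a positive definite quadratic form $G_2$. Hence $G(x)\le C|x|^2$ on $\X_0$ for some $C\ge c$, which gives the last claim of the theorem.

If $(0,u)\in\Z$ and $f(0,u)=0$, then $L(0,u)=R(0,u)\ge c|u|^2$. This is condition (i). For (ii), let $\hat L:=L+\lambda(x)-\gamma\lambda(x_+)=R+(1-\gamma)G(x_+)$. This function is nonnegative and zero at the origin. Thus $\hat L=H+o(|z|^2)$ for a quadratic form $H$ with
\begin{equation}\label{eq:H}
H(x,u)\ge c|z|^2+(1-\gamma)G_2(Ax+Bu).
\end{equation}
Inequality~\eqref{eq:c1} reads $\hat L(x,u)+\gamma G(x_+)\le G(x)$. Fix $x\in\R^n$ and let $u_s$ be an input satisfying it at the state $sx$, for small $s>0$. Then $c|u_s|^2\le G(sx)=O(s^2)$, and any limit point $u$ of $u_s/s$ as $s\to0$ satisfies
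\[
H(x,u)+\gamma G_2(Ax+Bu)\le G_2(x).
\]
Consequently, the Riccati iteration $Q_0=0$, $Q_{i+1}(x)=\min_u\{H(x,u)+\gamma Q_i(Ax+Bu)\}$ produces a nondecreasing sequence of quadratic forms bounded by $G_2$. Since $H$ is positive definite, the limit $Q$ is a fixed point. Completing the square gives $S\succ0$ and $K$ with
\[
H(x,u)+\gamma Q(Ax+Bu)-Q(x)=(u-Kx)^\top S(u-Kx).
\]
Setting $u=Kx$ and using $0\le Q\le G_2$ and~\eqref{eq:H}, we find
\[
Q(x)-Q((A+BK)x)=H(x,Kx)-(1-\gamma)Q((A+BK)x)\ge c|x|^2 .
\]
Thus $A+BK$ is Schur stable, and~\eqref{eq:regular} holds for the second-order Taylor polynomial $q$ of $Q-\lambda$.
\end{proof}

\begin{remark}
Suppose in addition that $f$ and $L$ are polynomial, that $\Z_0$ is given as a semialgebraic set, and that all coefficients and $\gamma$ are algebraic numbers. For each degree, Theorem~\ref{thm:poly}(b) is then a first-order sentence over the reals, which is decidable~\cite{Tarski}. A search over increasing degrees never evaluates $V$, and it terminates if and only if the problem is stable and the steady state is regular.
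\end{remark}

The margin~\eqref{eq:slack} also covers the usual local terminal conditions.

\begin{corollary}\label{cor:local}
Let Assumptions~\ref{as:basic}--\ref{as:smooth} hold, let the problem be stable and let the steady state be regular. Let $\X_{\mathrm f}\subset\X_0$ be a compact neighborhood of the origin, and let $\Phi$ be continuous on $\X_{\mathrm f}$ and $C^2$ near the origin, with $\Phi(0)=0$. Suppose that every $x\in\X_{\mathrm f}$ has an input with $(x,u)\in\Z$, $x_+\in\X_{\mathrm f}$ and $L(x,u)+\gamma\Phi(x_+)\le\Phi(x)$. Then, for all sufficiently large $N$, MPC with terminal cost $\Phi$ and terminal constraint $x_N\in\X_{\mathrm f}$ is feasible and exponentially stabilizing on $\X_0$.
\end{corollary}

\begin{proof}
Iterating the terminal inequality gives $\Phi\ge V$ on $\X_{\mathrm f}$, with equality at the origin. By~\eqref{eq:expansion}, $\Phi-V\le C_1|x|^2$ on $\X_{\mathrm f}$ for some $C_1$. Take the certificate of Step~4. By~\eqref{eq:exp}, for large $N$ all optimal trajectories satisfy the terminal constraint. Using them as candidates, we see that the finite-horizon value $V_N$ satisfies $V\le V_N\le V+C_2\gamma^N|x|^2$, with $C_2$ independent of $N$. By~\eqref{eq:slack}, $V_N\le F$ for large $N$.

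Shifting a minimizer and appending a terminal input gives $V_N(x_k)\ge L(x_k,u_k)+\gamma V_N(x_{k+1})$ in closed loop. Hence~\eqref{eq:tails} holds and Theorem~\ref{thm:suff} applies.
\end{proof}

\subsection{Comparison with Earlier Conditions}

Under Assumptions~\ref{as:basic} and~\ref{as:cont}, any condition which makes all optimal policies stabilizing on $\X_0$ implies SDSD and the existence of a certificate. This applies to the conditions of~\cite{Gaitsgory,Postoyan} whenever they give asymptotic, rather than practical, stability on $\X_0$. It also applies to the relaxation discussed in~\cite[Section~3.4]{ZanonGros}, in which~\eqref{eq:sdsd} is imposed only for the optimal inputs. In the continuous case this relaxation therefore covers no additional problems.

It is stated in~\cite{ZanonGros} that~\eqref{eq:sdsd2} alone does not suffice for stability, and this is illustrated by an unconstrained linear quadratic problem. There $V+\lambda$ is unbounded. With compact constraints, Theorem~\ref{thm:nec}(e) shows that~\eqref{eq:sdsd2} does suffice.

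The exact test of~\cite[Theorem~2]{deBrusse} adds a quadratic term to the value function of the discounted linear quadratic regulator and uses the optimal gain. Our results concern constrained nonlinear problems, and a certificate uses neither the value function nor the optimal policy. Upper bounds on $V$ already serve as sufficient conditions in~\cite{Gaitsgory,Postoyan}. Theorem~\ref{thm:poly} shows that, in the regular case, a polynomial upper bound with a polynomial storage function loses nothing. Theorem~\ref{thm:suff} is a discounted counterpart of~\cite{Amrit} for a terminal cost defined on all of $\X_0$.

Several ideas in the proofs have classical origins. Formula~\eqref{eq:Weps} is an exponentially weighted available storage~\cite{Willems}, and~\eqref{eq:W} is an input-to-state Lyapunov inequality~\cite{Jiang} with $\Delta$ as the input. Robustness of stability for regular difference inclusions is studied in~\cite{Kellett}, and its possible failure in constrained MPC in~\cite{Grimm}. Near-optimal trajectories are used to characterize undiscounted strict dissipativity in~\cite{GrueneMueller}. Polynomial approximation with weight $|x|^2$ is used for Lyapunov functions in~\cite{Peet}.

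\section{Examples}\label{sec:ex}

The first example shows that continuity of $V$ cannot be dropped from the last part of Theorem~\ref{thm:nec}. The second gives a certificate in closed form.

\subsection{A Stable Problem without SDSD}

Let $\gamma\in(0,1)$ be arbitrary, $\Z=[0,1]\times[-1,1]$, and
\[
f(x,u)=\frac u4\big(2(1-x)+x(1+u)^2\big),\qquad L(x,u)=u(2-x-u).
\]
For $u\ge0$ we have $0\le x_+\le(1+x)/2$. For $u<0$ we have $x_+<0$, except that $f(1,-1)=0$. Hence $\X_0=[0,1]$ and $\Z_0=[0,1]^2\cup\{(1,-1)\}$.

No trajectory leaves $[0,1)$, and there the stage cost is positive unless $u=0$. Thus $V=0$ on $[0,1)$, with unique optimal input $u=0$. At $x=1$, the input $u=-1$ has total cost $-2$, the inputs in $[0,1)$ have nonnegative total cost, and $u=1$ has total cost $\gamma V(1)$. Thus $V(1)=-2$, with unique optimal input $u=-1$.

The unique optimal policy reaches the origin in one step and stays there, so the problem is stable. Assumption~\ref{as:basic} holds and $V$ is continuous at the origin. However, the input $u\equiv1$ from $x_0=0$ gives $x_k=1-2^{-k}$ and $L(x_k,1)=2^{-k}$. Summing~\eqref{eq:sdsd2} along this trajectory would give
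\[
\sum_{k\ge0}\rho(1-2^{-k})\le2+2\sup|\lambda|,
\]
which is impossible for bounded $\lambda$. SDSD is therefore not necessary under the assumptions of~\cite{ZanonGros} alone.

\subsection{A Bilinear System}

Consider the system of~\cite[Section~4.2]{ZanonGros},
\[
x_+=0.01\,u(1-x)+0.96\,x,\qquad L(x,u)=-1.5\,u+2ux+0.1(u-4)^2,
\]
on $\Z=\Z_0=[0,1]\times[0,20]$. In~\cite{ZanonGros}, SDSD was checked numerically after computing $V$ by dynamic programming. We give an explicit certificate for each $\gamma\in(0,1)$.

For $u^{\mathrm s}\in[4,6]$ define
\[
x^{\mathrm s}=\frac{u^{\mathrm s}}{4+u^{\mathrm s}},\quad a=0.96-0.01u^{\mathrm s},\quad p=\frac{2u^{\mathrm s}}{1-\gamma a},\quad b=2-0.01\gamma p=\frac{2(1-0.96\gamma)}{1-\gamma a}.
\]
Then $(x^{\mathrm s},u^{\mathrm s})$ is a steady state, $a\in[0.9,0.92]$ and $b\in(0,2]$. Choose $u^{\mathrm s}$ such that
\[
0.2u^{\mathrm s}-0.3-b(1-x^{\mathrm s})=0 .
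\]
This is possible because the left-hand side equals $(1-b)/2\le0$ at $u^{\mathrm s}=4$ and is at least $0.1$ at $u^{\mathrm s}=6$.

Subtract $L(x^{\mathrm s},u^{\mathrm s})$ from $L$ and set $\xi=x-x^{\mathrm s}$, $v=u-u^{\mathrm s}$, so that $\xi_+=a\xi+0.01(1-x)v$. Take
\[
F=p\,\xi,\qquad\lambda=100\,\xi^2-p\,\xi .
\]
Expanding gives $L+\gamma F(x_+)-F(x)=b\xi v+0.1v^2$, so~\eqref{eq:c1} holds with $v=0$. Furthermore,
\begin{align*}
R&=100(1-a^2)\xi^2+\big(b-2a(1-x)\big)\xi v+\big(0.1-0.01(1-x)^2\big)v^2\\
&\ge15\,\xi^2-2|\xi v|+0.09\,v^2\ \ge\ 2.5\,\xi^2+0.01\,v^2 .
\end{align*}
Theorem~\ref{thm:suff} with $c=2.5$ and $C=100$ yields
\[
|x_k-x^{\mathrm s}|^2\le40\cdot0.975^k\,|x_0-x^{\mathrm s}|^2 .
\]
This estimate holds for every $\gamma\in(0,1)$, for every optimal policy, and for MPC with the affine terminal cost $F$ and every horizon $N\ge1$.

\section{Conclusions}\label{sec:concl}

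For discounted problems with compact constraints and continuous dynamics, stage cost and value function, we have shown that SDSD holds exactly when all optimal policies are stabilizing. The same is true of a condition which contains a terminal cost in place of the value function, and which makes MPC with that terminal cost stabilizing for every horizon. At a regular interior steady state with locally $C^2$ data, polynomials suffice. If the value function is only continuous at the steady state, SDSD characterizes robust stability, which can be strictly stronger than stability.

We have not bounded the degree of the polynomial certificates. Polynomial certificates at steady states on the boundary of the constraints, unbounded constraint sets and stochastic systems are not covered by our results.

\begin{thebibliography}{99}\small

\bibitem{Amrit} R.~Amrit, J.~B.~Rawlings, and D.~Angeli. Economic optimization using model predictive control with a terminal cost. \emph{Annual Reviews in Control}, 35(2):178--186, 2011.

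\bibitem{deBrusse} J.~de~Brusse, J.~Daafouz, M.~Granzotto, R.~Postoyan, and D.~Ne\v{s}i\'c. Discounted LQR: stabilizing (near-)optimal state-feedback laws. arXiv:2508.19599, 2025.

\bibitem{Faulwasser} T.~Faulwasser and C.~M.~Kellett. On continuous-time infinite horizon optimal control -- dissipativity, stability and transversality. arXiv:2001.09601, 2020.

\bibitem{Gaitsgory} V.~Gaitsgory, L.~Gr\"une, M.~H\"oger, C.~M.~Kellett, and S.~R.~Weller. Stabilization of strictly dissipative discrete time systems with discounted optimal control. \emph{Automatica}, 93:311--320, 2018.

\bibitem{Granzotto} M.~Granzotto, R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'c, and J.~Daafouz. Finite-horizon discounted optimal control: stability and performance. \emph{IEEE Trans. Automatic Control}, 66(2):550--565, 2021.

\bibitem{Grimm} G.~Grimm, M.~J.~Messina, S.~E.~Tuna, and A.~R.~Teel. Examples when nonlinear model predictive control is nonrobust. \emph{Automatica}, 40:1729--1738, 2004.

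\bibitem{GrueneMueller} L.~Gr\"une and M.~A.~M\"uller. On the relation between strict dissipativity and turnpike properties. \emph{Systems \& Control Letters}, 90:45--53, 2016.

\bibitem{GrueneDisc} L.~Gr\"une, M.~A.~M\"uller, C.~M.~Kellett, and S.~R.~Weller. Strict dissipativity for discrete time discounted optimal control problems. \emph{Mathematical Control and Related Fields}, 11(4), 2021.

\bibitem{Jiang} Z.-P.~Jiang and Y.~Wang. Input-to-state stability for discrete-time nonlinear systems. \emph{Automatica}, 37(6):857--869, 2001.

\bibitem{Kellett} C.~M.~Kellett and A.~R.~Teel. Smooth Lyapunov functions and robustness of stability for difference inclusions. \emph{Systems \& Control Letters}, 52(5):395--405, 2004.

\bibitem{Moldenhauer} R.~H.~Moldenhauer, K.~Worthmann, R.~Postoyan, D.~Ne\v{s}i\'c, and M.~Granzotto. Discounted MPC and infinite-horizon optimal control under plant-model mismatch: stability and suboptimality. arXiv:2604.08521, 2026.

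\bibitem{Mueller} M.~A.~M\"uller, D.~Angeli, and F.~Allg\"ower. On necessity and robustness of dissipativity in economic model predictive control. \emph{IEEE Trans. Automatic Control}, 60(6):1671--1676, 2015.

\bibitem{Peet} M.~M.~Peet. Exponentially stable nonlinear systems have polynomial Lyapunov functions on bounded regions. \emph{IEEE Trans. Automatic Control}, 54(5):979--987, 2009.

\bibitem{Postoyan} R.~Postoyan, L.~Bu\c{s}oniu, D.~Ne\v{s}i\'c, and J.~Daafouz. Stability analysis of discrete-time infinite-horizon optimal control with discounted cost. \emph{IEEE Trans. Automatic Control}, 62(6):2736--2749, 2017.

\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem{Willems} J.~C.~Willems. Dissipative dynamical systems, Part I: General theory. \emph{Archive for Rational Mechanics and Analysis}, 45:321--351, 1972.

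\bibitem{ZanonTwo} M.~Zanon. Rethinking strict dissipativity for economic MPC. Preprint, 2026.

\bibitem{ZanonGros} M.~Zanon and S.~Gros. A new dissipativity condition for asymptotic stability of discounted economic MPC. \emph{Automatica}, 141, 2022. arXiv:2106.09377.

\end{thebibliography}

\end{document}
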